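# Dispatch without Prediction for $N$ Divisible Units with Minimum Runtimes: The Worst-Case Energy Factor Is $(\tfrac12+o(1))\ln^2N$

Claude

*Autonomous unpublished manuscript*

**Abstract**— A Virtual Power Plant whose units are one-directional power and energy constrained integrators can be dispatched optimally without prediction. This paper determines how much of that property survives when the units have minimum runtimes. Units are divisible, and they may exceed the requested power at the expense of their own energy. We ask by what factor the energy capacities must grow before a causal strategy can serve every request sequence that the original units can serve with full foresight.

For $N$ units the worst-case factor is proved to be $(\frac12+o(1))\ln^2N$. It is attained by a strategy that uses no prediction and no additional power, and no prediction horizon fixed independently of the portfolio improves it. If runtimes are at most the energy-to-power ratios, and these are at most $K$, the worst case over portfolios of any size is $\Theta((\log\log K)^2)$. Finite prediction horizons much longer than all runtimes reduce the worst case to $(1+o(1))\ln N$, and no further. Finally, an example shows that a single unit with a minimum runtime can force a factor of $(1-o(1))\ln N/\ln\ln N$.

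## I. INTRODUCTION

Flexible consumers can compensate the imbalances caused by wind and solar production. Many of them, however, cannot be switched freely. A compressor or a batch process that has been started must run for some time, and it spends its limited energy whether or not the imbalance persists. A Virtual Power Plant must therefore choose among short and long commitments before it knows which are needed.

Petersen, Bendtsen and Stoustrup [1] consider units without this complication. For one-directional power and energy constrained integrators, they give a strategy that uses no prediction and serves every sequence that could be served with full foresight. A related policy minimizes unserved energy [3]. The closing section of [1] proposes adding minimum runtimes. It expects optimality to fail and asks whether general strategies without prediction can still be found.

The follow-up paper [2] introduces a taxonomy that includes uninterruptible loads. It proves that no causal strategy is optimal in that setting and proposes heuristics. The cost of lacking foresight is studied in [4] as the *price of causality*, with batteries as the main application. Neither paper determines the worst-case cost of minimum runtimes.

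The closest mathematical results concern online algorithms. In Meyerson's parking permit problem [5], requests are covered by intervals of $N$ different lengths, and the optimal randomized competitive ratio is $\Theta(\log N)$. Coester and Turoczy [6] determine this ratio up to an additive constant. That problem has one total cost, whereas every unit here has its own energy budget and power limit.

Separate budgets appear in online mixed packing and covering. With $m$ packing constraints and $d$ variables per covering constraint, the ratio $O(\log m\log d)$ is achievable [8], and there are lower bounds of that order [7], [9]. This suggests an upper bound of order $\log^2N$ for dispatch, but it gives no sharp constant and it relaxes all packing constraints, including power limits. The lower bounds do not transfer, because their adversary chooses the variables of each constraint. In dispatch the adversary chooses one number per sample, and every unit is always available.

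This paper determines the worst-case energy factor, including its leading constant. The results are as follows.

* For $N$ units, the factor is $(\frac12+o(1))\ln^2N$ (Theorems 1 and 2).
* For any number of units whose energy suffices for exactly one minimum run at full power, with runtimes at most $K$, it is $(\frac12+o(1))(\ln\ln K)^2$. The same order holds for units with more energy, if their energy-to-power ratios are at most $K$ (Corollary 1).
* With a finite prediction horizon much longer than all runtimes, it is $(1+o(1))\ln N$ (Theorem 3).
* It is unbounded even if all units but one are those of [1] (Theorem 4).

All results assume one-directional, divisible units and allow surplus power. Remark 1 shows that without surplus no bound in terms of $N$ exists.

Section II states the problem. Section III gives the strategy and the matching lower bound. Section IV treats long prediction horizons, Section V contains the example with one constrained unit, and Section VI discusses what remains open.

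## II. PROBLEM FORMULATION

### A. Local Units with Minimum Runtime

Samples are indexed by $k=0,1,\ldots$, and all sequences are zero for $k<0$. A portfolio $\boldsymbol{LU}$ is a finite set of local units. Unit $i$ has a power limit $\overline P_i>0$, an initially available energy $\overline E_i>0$ and an integer minimum runtime $\tau_i\ge1$.

Following [1], we call $\mathcal K_i=\overline E_i/\overline P_i$ the *Agility Factor*. A unit with $\mathcal K_i=\tau_i$ is called a *batch unit*.

**Definition 1 (Admissible Profile):** A *run* of unit $i$ is a sequence that equals a constant $a>0$, its amplitude, on a finite interval of at least $\tau_i$ samples and is zero elsewhere. A profile $P_i(\cdot)$ is *$c$-admissible* if it is a finite sum of runs and

$$P_i(k)\le\overline P_i\ \text{ for all }k,\qquad \sum_kP_i(k)\le c\,\overline E_i .$$

A unit is thus divisible: any part of it may be started, but that part must stay on for at least $\tau_i$ samples. For $\tau_i=1$ and $c=1$ this is the unit of [1].

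We write $V(P)=\sum_k(P(k)-P(k-1))^+$ for the upward variation of a profile.

**Lemma 1:** Let $P$ be a finite sum of runs of length at least $\tau$. Then

(a) $\tau V(P)\le\sum_kP(k)$;

(b) $\tau P(k)\le\sum_{|l-k|<\tau}P(l)$ for every $k$;

(c) for every $\overline P>0$, the profile $\min(P,\overline P)$ is a finite sum of runs of length at least $\tau$.

*Proof:* Claims (a) and (b) hold for one run and are preserved under sums.

For (c), let $\alpha(k)$ be the total amplitude of the runs whose first sample is at most $k$. Let $\beta(k)$ be that of the runs whose last sample is less than $k$. Then $P=\alpha-\beta$ and $\beta(k+\tau-1)\le\alpha(k-1)$. Hence each set $I_\xi=\{k:\beta(k)<\xi\le\alpha(k)\}$ is empty or an interval of at least $\tau$ samples.

For $0<\xi\le\overline P$, put $U_\xi=\bigcup_{n\ge0}I_{\xi+n\overline P}$. The values $\xi$ with $k\in U_\xi$ have measure $\min(P(k),\overline P)$, so $\min(P,\overline P)=\int_0^{\overline P}\mathbf 1_{U_\xi}\,d\xi$. Only finitely many sets $U_\xi$ occur, and each is a disjoint union of intervals of at least $\tau$ samples. ∎

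### B. Imbalance Compensation and the Energy Factor

The master controller requests a power $d(k)\ge0$ at sample $k$. The sequence $d$ has finite support, but no bound on its length is given. Profiles *serve* $d$ if

$$\sum_iP_i(k)\ge d(k)\quad\text{for all }k. \tag{1}$$

**Definition 2 (Feasible Sequence):** The sequence $d$ is *feasible* if it is served by some 1-admissible profiles.

**Definition 3 (Energy Factor):** A strategy has *prediction horizon* $H\ge0$ if each $P_i(k)$ is a function of $d(0),\ldots,d(k+H)$. It has *energy factor* $c$ if it serves every feasible sequence with $c$-admissible profiles. The infimum of the energy factors of strategies with horizon $H$ is denoted $\rho_H(\boldsymbol{LU})$.

Power limits are never enlarged. In this notation, [1] shows that $\rho_0=1$ when all $\tau_i=1$.

**Remark 1: (Surplus Power)**
In [1] the balance (1) is an equality. When all $\tau_i=1$ this makes no difference. With minimum runtimes, equality rules out any bound even for two batch units.

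Take $\overline P_1=\overline P_2=1$, $\tau_1=1$, $\tau_2=T\ge2$ and $H=0$. A unit request on $\{0\}$ can be met exactly, and so can a unit request on $\{0,\ldots,T-1\}$. The first forces $P_2(0)=0$. On the second, unit 2 can then never start without overshooting, so $c\ge T$.

We therefore allow surplus, both for the strategy and in Definition 2. The surplus is charged to the energy of the units.

## III. ASYMPTOTICALLY OPTIMAL DISPATCH STRATEGY

### A. The Strategy

Consider at most $N$ units, where $N\ge2$, and put

$$\varepsilon=\frac1{2+\sqrt{\ln N}},\qquad C=\frac{1+\varepsilon}{1-\varepsilon},\qquad b=\frac1\varepsilon+1+\ln\frac2\varepsilon,$$

$$g(w)=b+\ln\frac1w,\qquad h(w)=w\,(g(w)+1).$$

Note that $h'=g$. Let $\kappa=b+\ln(N/\varepsilon)$, $g_0=\kappa+2\ln\kappa$ and $w_0=e^{b-g_0}$. Then $g(w_0)=g_0$. Since $\kappa\ge3$,

$$Nh(w_0)=\varepsilon\,\frac{g_0+1}{\kappa^2}<\varepsilon. \tag{2}$$

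**Definition 4 (Priced Dispatch Strategy):** Each unit has a *level* $x_i$ and a *load* $L_i$, both initially zero. Its *price* $w_i\in[w_0,1]$ is the increasing function of $L_i$ given by

$$L_i=\frac C2\left(g_0^2-g(w_i)^2\right). \tag{3}$$

At sample $k$ the strategy takes three steps.

1. Multiply each $x_i$ by $\theta_i=\exp(-1/(\varepsilon\tau_i))$.

2. While $\sum_ix_i<d(k)$, let $F=\{i:x_i<\overline P_i\}$ and $D=d(k)-\sum_{i\notin F}\overline P_i$. For $i\in F$, increase load and level in an auxiliary time $s$ according to
$$\frac{dL_i}{ds}=\frac{x_i}{w_i}+D,\qquad\frac{dx_i}{ds}=\frac{\overline E_i}{\tau_i}\frac{dL_i}{ds}. \tag{4}$$
Denote the resulting level by $x_i(k)$.

3. Dispatch $P_i(k)=\max\{x_i(l):k-\tau_i<l\le k,\ d(l)>0\}$, where an empty maximum is zero.

Step 2 is a multiplicative update of the kind used in [7], [8]. In [8] all variables receive the same additive term before division by the price. Here that term is $w_iD$, so it grows with the price. This choice and the price curve (3) produce the constant $\frac12$. The decay in Step 1 avoids aligning runs to a time grid, which would lose a constant factor.

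The analysis uses only the existence of finitely supported comparison profiles $O_i$ with

$$0\le O_i\le\overline P_i,\qquad\sum_iO_i\ge d,\qquad\sum_kO_i(k)\le\overline E_i,\qquad\tau_iV(O_i)\le\overline E_i. \tag{5}$$

By Lemma 1(a), these exist for every feasible $d$. The next lemma concerns one unit, whose index is omitted. Its potential is of the relative entropy type used in online covering, see [12].

**Lemma 2:** Let $O\ge0$ satisfy the last two inequalities of (5), and let $0<w\le1$. Suppose that $x(k)\ge\theta x(k-1)$ for $0\le k\le n$. Then

$$\sum_{k=0}^n\int_{\theta x(k-1)}^{x(k)}\frac{O(k)\,\mathbf 1[\varepsilon\xi<O(k)]}{\xi+wO(k)}\,d\xi\ \le\ g(w)\frac{\overline E}{\tau}.$$

*Proof:* Write $\ln^+=\max(\ln,0)$. Define $\Psi(0,x)=0$ and, for $o>0$,

$$\Psi(o,x)=o\,\ln^+\frac{(1/\varepsilon+w)\,o}{x+wo}.$$

The $k$th integral equals $\Psi(O(k),\theta x(k-1))-\Psi(O(k),x(k))$.

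Since $\theta x+wo\ge\theta(x+wo)$, we have $\Psi(o,\theta x)\le\Psi(o,x)+o/(\varepsilon\tau)$. Moreover, $\Psi$ is continuous in $o$ and vanishes for $o\le\varepsilon x$. For $o>\varepsilon x$,

$$0\le\frac{\partial\Psi}{\partial o}=\ln\frac{(1/\varepsilon+w)o}{x+wo}+\frac{x}{x+wo}\le\ln\frac{2}{\varepsilon w}+1=g(w)-\frac1\varepsilon .$$

The $k$th integral is therefore at most

$$\Psi(O(k-1),x(k-1))-\Psi(O(k),x(k))+\frac{O(k)}{\varepsilon\tau}+\Big(g(w)-\frac1\varepsilon\Big)\big(O(k)-O(k-1)\big)^+.$$

Sum over $k$. The potential starts at zero and is nonnegative, so (5) gives the claim. ∎

**Lemma 3:** If (5) holds, then $\sum_iw_i<\varepsilon$ at all times, and Step 2 always terminates.

*Proof:* By (2) the inequality holds initially. Consider any moment, possibly within Step 2, up to which $\sum_iw_i\le\varepsilon$. Up to this moment (3) and (4) are well defined and smooth between changes of $F$. Let $w_i^*$ be the prices at this moment.

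During Step 2 at sample $k$, write $o_i=O_i(k)$. We have

$$\sum_{i\in F}x_i<D\le\sum_{i\in F}o_i,$$

and hence also $D\le\sum_{i\in F}\min(o_i,D)$. Differentiating (3) gives $w_i\,dL_i=C\,dh(w_i)$. Therefore

$$\begin{aligned}\frac d{ds}\sum_ih(w_i)&=\frac1C\sum_{i\in F}(x_i+w_iD)\le(1-\varepsilon)D\\&\le\sum_{i\in F}\big(\min(o_i,D)-\varepsilon x_i\big)\\&\le\sum_{i\in F}\min(o_i,D)\,\mathbf 1[\varepsilon x_i<o_i].\end{aligned} \tag{6}$$

For $o_i>0$,

$$\frac{\min(o_i,D)}{x_i/w_i+D}\le\frac{o_i}{x_i/w_i+o_i}\le\frac{w_i^*o_i}{x_i+w_i^*o_i}.$$

The first inequality holds because its left side, as a function of $D$, is largest at $D=o_i$. The second holds because $w_i\le w_i^*$. By (4), the $i$th term in the last line of (6) is thus at most

$$w_i^*\,\frac{\tau_i}{\overline E_i}\cdot\frac{o_i\,\mathbf 1[\varepsilon x_i<o_i]}{x_i+w_i^*o_i}\,\frac{dx_i}{ds}.$$

Integrate over all executions of Step 2 up to the chosen moment, and apply Lemma 2 with $w=w_i^*$. This gives

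$$\sum_ih(w_i^*)-Nh(w_0)\le\sum_iw_i^*g(w_i^*)=\sum_ih(w_i^*)-\sum_iw_i^*.$$

Hence $\sum_iw_i^*\le Nh(w_0)<\varepsilon$. Prices change continuously, so their sum never reaches $\varepsilon$.

While Step 2 runs, $F$ is nonempty because $d(k)\le\sum_i\overline P_i$. As long as $F$ is unchanged, $D$ is a positive constant, and each level in $F$ rises at rate at least $D\overline E_i/\tau_i$. The set $F$ shrinks at most $N$ times, so the step terminates. ∎

**Theorem 1:** For every portfolio of at most $N$ units, the Priced Dispatch Strategy serves every sequence satisfying (5) with $c_N$-admissible profiles, where

$$c_N=\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{g_0^2}{2}=\frac12\ln^2N+O(\ln^{3/2}N).$$

In particular, $\rho_0(\boldsymbol{LU})\le c_N$.

*Proof:* By Lemma 3 the strategy is well defined. By construction it satisfies (1) and the power limits. The profile $P_i$ has finite support, and for $a\ge0$ each set $\{k:P_i(k)>a\}$ is a union of intervals of $\tau_i$ samples. Decomposition into these level sets shows that $P_i$ is a finite sum of runs.

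Let $u_i(k)=x_i(k)-\theta_ix_i(k-1)\ge0$ and $U_i=\sum_ku_i(k)$. By (4), the final load is $L_i=\tau_iU_i/\overline E_i$. We have

$$P_i(k)\le x_i(k-\tau_i+1)+\sum_{l=k-\tau_i+2}^ku_i(l),\qquad\sum_kx_i(k)=\frac{U_i}{1-\theta_i}\le(1+\varepsilon\tau_i)U_i .$$

Consequently,

$$\sum_kP_i(k)\le(1+\varepsilon\tau_i)U_i+(\tau_i-1)U_i=(1+\varepsilon)L_i\overline E_i.$$

By (3), $L_i\le Cg_0^2/2$. Finally, $g_0=\ln N+O(\sqrt{\ln N})$. ∎

### B. A Matching Lower Bound

The construction combines random requests on many time scales, as in [5], with the elimination argument from online load balancing [10]. Two further steps are needed. The timing of the requests alone must make a prescribed set of units useless. Also, the solution with foresight must keep its advantage while using only a small prescribed subset of the other units, each within its own budget.

Fix $N\ge2$ and $H\ge0$. Put $G=4N^4$, and let $B$ be a multiple of $G^N$. Consider the batch units

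$$\tau_i=(H+1)G^{3i},\qquad\overline P_i=BG^{-i},\qquad\overline E_i=\tau_i\overline P_i,\qquad i=1,\ldots,N. \tag{7}$$

We also write $\tau_0=H+1$. A *standard run* of unit $i$ has amplitude 1 and length exactly $\tau_i$. Any sum of at most $\overline P_i$ standard runs is 1-admissible.

For $S\subseteq\{1,\ldots,N\}$ define

$$q_0=1,\qquad q_i=G^{-i}\ \ (i\in S),\qquad q_i=G^{1-i}\ \ (1\le i\le N,\ i\notin S).$$

This sequence is nonincreasing, and

$$\frac{\overline P_i}{q_i}=\begin{cases}B,&i\in S,\\B/G,&i\notin S.\end{cases} \tag{8}$$

For $1\le j\le N$ we also have

$$\sum_{i=0}^{j-1}\frac{2\tau_iq_i}{\tau_j}\le2G^{1-j}\sum_{i=0}^{j-1}G^{2(i-j)}\le4G^{-j-1}=\frac{G^{-j}}{N^4}. \tag{9}$$

**Definition 5 (Phase and Cluster):** A *pulse* is a request of size 1 lasting one sample. A *phase* with marks $J_1,\ldots,J_{n-1}\in\{0,\ldots,N\}$ consists of pulses at samples $k_1<\cdots<k_n$, where $k_{l+1}-k_l=2\tau_{J_l}$. Cutting the phase at every mark $J_l\ge i$ divides its pulses into *$i$-clusters*. In a *random $S$-phase* the marks are independent, with $\Pr(J_l\ge i)=q_i$.

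**Lemma 4:** Let $A\subseteq S$ with $|A|=m\ge3$, and put $\mu=m(\ln m-1)$. Consider a random $S$-phase of $n=\lfloor B\mu\rfloor$ pulses. With probability tending to 1 as $B\to\infty$, it can be served by the units of $A$ alone, using at most $\overline P_j$ standard runs of each $j\in A$.

*Proof:* Write $A=\{j_1<\cdots<j_m\}$ and $j_0=0$. Extend the marks to an infinite independent sequence. Call a $j_r$-cluster a *node of rank $r$*, and call the $j_{r-1}$-clusters inside it its children. Nodes of rank 0 are single pulses.

The mark that ends a node of rank $r-1$ is independent of the interior of that node. It also ends the parent with probability $q_{j_r}/q_{j_{r-1}}=1/\gamma_r$, where $\gamma_r=G^{j_r-j_{r-1}}\ge G$. Thus the nodes of rank $m$ are roots of independent, identically distributed trees with independent offspring counts. At rank $r$ the offspring count $X_r$ is geometric on $\{1,2,\ldots\}$ with mean $\gamma_r$.

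Put

$$z_r=1+\ln r!,\qquad t_r=\lceil\gamma_r\ln z_r\rceil.$$

Then $0.8r\le z_r\le N^2$ and $\mu\le z_m-2$. Work from the roots downward. A node is *open* if none of its ancestors has been selected. An open node of rank $r\ge1$ is *selected* if it has more than $t_r$ children. Since $t_1=0$, every pulse belongs to a selected node.

The selection probability $\beta_r=(1-1/\gamma_r)^{t_r}$ satisfies $\beta_r\le1/z_r$. It also satisfies

$$z_r\beta_r\ge z_re^{-t_r/(\gamma_r-1)}\ge1-\frac{1+\ln z_r}{\gamma_r-1}.$$

Using $(1+\ln z_r)^2\le N^4\le(\gamma_r-1)/2$ and $z_r\ge0.8r$, we obtain

$$\frac{\mathbb E[X_r\mathbf 1[X_r>t_r]]}{\gamma_r}=\beta_r\Big(1+\frac{t_r}{\gamma_r}\Big)\ge\frac{\frac12+\ln z_r}{z_r}\ge\frac{\ln r}{z_r}. \tag{10}$$

Write the expected number of open nodes of rank $r$ in one tree as $\nu_rG^{j_m-j_r}$. Then $\nu_m=1$, and for $r\ge2$ inequality (10) gives

$$\nu_{r-1}\le\nu_r\Big(1-\frac{\ln r}{z_r}\Big)=\nu_r\frac{z_{r-1}}{z_r}.$$

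Hence $\nu_r\le z_r/z_m$ and $\nu_r\beta_r\le1/z_m$. A tree contains $G^{j_m}$ pulses on average. By the strong law of large numbers, the trees meeting the first $n$ pulses almost surely contain at most $(1+o(1))nG^{-j_r}/z_m$ selected nodes of rank $r$.

Serve the part of each selected node of rank $r$ that lies in the phase by consecutive standard runs of unit $j=j_r$. If its first and last pulses are $y$ samples apart, at most $1+y/\tau_j$ runs are needed. For each $j$, these distances sum to at most $\sum_{l<n}2\tau_{J_l}\mathbf 1[J_l<j]$. By (9) and the strong law, the number of runs of unit $j$ is at most

$$(1+o(1))\,nG^{-j}\Big(\frac1{z_m}+\frac1{N^4}\Big)\le(1+o(1))\,\overline P_j\Big(1-\frac1{z_m}\Big).$$

Here we used $\mu\le z_m-2$ and $\mu z_m\le N^4$. The right side is eventually less than $\overline P_j$. ∎

The elimination argument will be used three times, so we state it separately.

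**Lemma 5:** Fix a finite set $S_1$ and sizes $|S_1|=s_1\ge\cdots\ge s_Q\ge1$. Suppose that each chain $S_1\supseteq\cdots\supseteq S_Q$ with these sizes determines numbers $\ell_{i,p}\ge0$. Assume that $\ell_{i,p}$ depends only on $S_1,\ldots,S_p$, and that $\sum_p\ell_{i,p}\le c$ for every $i$. Then some chain satisfies

$$\sum_{p=1}^Q\frac1{s_p}\sum_{i\in S_p}\ell_{i,p}\le c.$$

*Proof:* Let $S_{p+1}$ consist of the $s_{p+1}$ members of $S_p$ with the largest totals $\ell_{i,1}+\cdots+\ell_{i,p}$. Passing to this subset does not decrease the mean total. By induction, the displayed sum is at most the mean of $\sum_p\ell_{i,p}$ over $S_Q$. ∎

**Theorem 2:** For every $H\ge0$ and all sufficiently large $N$, there is a portfolio of $N$ batch units, with runtimes at most $(H+1)(4N^4)^{3N}$, for which

$$\rho_H\ge\frac12\ln^2N-O(\ln N\ln\ln N).$$

The implied constant is absolute. The bound holds even for strategies that may exceed the power limits.

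*Proof:* Use the portfolio (7). Put

$$s_1=N,\qquad m_p=\lceil s_p/\ln N\rceil,\qquad s_{p+1}=s_p-m_p,\qquad\mu_p=m_p(\ln m_p-1).$$

Let $Q$ be the last index with $s_Q\ge3\ln N$. For a chain with $|S_p|=s_p$, let $d$ consist of independent random $S_p$-phases for $p=1,\ldots,Q$. Phase $p$ has $n_p=\lfloor B\mu_p\rfloor$ pulses, and consecutive phases are $2\tau_N$ samples apart.

Choose any $S_{Q+1}\subseteq S_Q$ of size $s_{Q+1}$. The sets $S_p\setminus S_{p+1}$ are disjoint and have sizes $m_p\ge3$. Apply Lemma 4 to each of them. There are finitely many chains, so we can fix $B$ such that, for every chain and every $p$,

$$n_p\Pr(d\text{ is feasible})\ge(1-1/N)B\mu_p. \tag{11}$$

Now take a strategy with horizon $H$ and energy factor $c$. Extend it to infeasible sequences by replacing all requests with zero, starting from the first sample at which the prefix is infeasible. This replacement is causal. The extended strategy has horizon $H$ and always produces $c$-admissible profiles.

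For each $i$-cluster of phase $p$, take the maximum of $P_i$ over the pulses of the cluster. Let $Y_{i,p}$ be the sum of these maxima, and put $\ell_{i,p}=\mathbb EY_{i,p}/\overline P_i$. Distinct $i$-clusters are at least $2\tau_i$ samples apart. Lemma 1(b) therefore gives $\tau_i\sum_pY_{i,p}\le c\overline E_i$, and so

$$\sum_p\ell_{i,p}\le c. \tag{12}$$

All gaps between pulses exceed $H$. Hence $P_i(k_l)$ is determined by the earlier phases and the marks $J_1,\ldots,J_{l-1}$ of the current phase. In particular, $\ell_{i,p}$ depends only on $S_1,\ldots,S_p$.

Fix $i$ and $p$. Let $\Delta_l\ge0$ be the increase, at pulse $l$, of the running maximum of $P_i$ over the pulses of the current $i$-cluster. The running maximum starts from zero in each cluster. Let $R_l$ count the pulses from $l$ to the end of that cluster, including $l$. Then

$$Y_{i,p}=\sum_l\Delta_l,\qquad\sum_lP_i(k_l)\le\sum_l\Delta_lR_l.$$

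The variable $R_l$ depends only on $J_l,J_{l+1},\ldots$, so it is independent of $\Delta_l$. Also $\mathbb ER_l\le1/q_i$. Thus $\mathbb E\sum_lP_i(k_l)\le\mathbb EY_{i,p}/q_i$.

Whenever $d$ is feasible, all pulses are served. Summing over $i$ and using (8) and (11), we find

$$\Big(1-\frac1N\Big)\mu_p\le\sum_{i\in S_p}\ell_{i,p}+\frac1G\sum_{i\notin S_p}\ell_{i,p}. \tag{13}$$

Choose the chain given by Lemma 5. Divide (13) by $s_p$, sum over $p$ and use (12). This yields

$$\Big(1+\frac NG\Big)c\ge\Big(1-\frac1N\Big)\sum_{p=1}^Q\frac{m_p}{s_p}(\ln m_p-1). \tag{14}$$

To estimate the sum, put $v_p=\ln(s_p/(3\ln N))$, so that $v_Q\ge0>v_{Q+1}$. For $p\le Q$ we have $\ln m_p-1\ge v_p$ and $m_p/s_p\le2/\ln N$. The inequality $-\ln(1-y)\le y/(1-y)$ then gives

$$\frac{m_p}{s_p}\ge\Big(1-\frac2{\ln N}\Big)(v_p-v_{p+1}).$$

Finally, $\sum_{p\le Q}v_p(v_p-v_{p+1})\ge\int_0^{v_1}v\,dv=v_1^2/2$, and $v_1=\ln N-\ln(3\ln N)$. Substitution in (14) proves the bound. The power limits of the strategy were never used. ∎

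**Remark 2: (Indivisible Appliances)**
Unit $i$ in (7) can be read as $\overline P_i$ appliances of unit power, each able to run once for $\tau_i$ samples. Lemma 4 uses only whole appliances. Theorem 2 therefore also bounds from below the number of copies of each appliance that a causal dispatcher needs.

**Corollary 1:** Fix $H\ge0$.

(a) The supremum of $\rho_H$ over portfolios of at most $N$ units is $(\frac12+o(1))\ln^2N$.

(b) Over portfolios of any number of batch units with $\tau_i\le K$, it is $(\frac12+o(1))(\ln\ln K)^2$ as $K\to\infty$.

(c) Over portfolios of any number of units with $\tau_i\le\mathcal K_i\le K$, it lies between $(\frac12-o(1))(\ln\ln K)^2$ and $(2+o(1))(\ln\ln K)^2$.

*Proof:* Part (a) follows from Theorems 1 and 2. For the lower bounds in (b) and (c), apply Theorem 2 with the largest $N$ such that $(H+1)(4N^4)^{3N}\le K$. Then $\ln N=(1+o(1))\ln\ln K$.

For the upper bounds, put $\delta=1/\ln\ln K$. Group the units by the pair $(\lfloor\log_{1+\delta}\tau_i\rfloor,\lfloor\log_{1+\delta}\mathcal K_i\rfloor)$. There are at most $(\ln K)^{1+o(1)}$ groups in (b) and $(\ln K)^{2+o(1)}$ groups in (c). Replace each group by one unit with

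$$\overline P=\sum\overline P_i,\qquad\tau=\max\tau_i,\qquad\overline E=(1+\delta)\sum\overline E_i.$$

For a feasible sequence, the group sums of 1-admissible serving profiles satisfy (5), by Lemma 1(a). Apply Theorem 1 to the merged units, with resulting factor $c$. Split each profile within its group in proportion to $\overline P_i$. Runtimes and power limits are respected, and unit $i$ uses energy at most $c\overline E\,\overline P_i/\overline P\le(1+\delta)^2c\overline E_i$. ∎

## IV. DISPATCH WITH LONG PREDICTION HORIZONS

In Theorem 2 the runtimes exceed the prediction horizon. We now let the horizon grow while the portfolio stays fixed. This removes one of the two logarithms. The strategy below combines the exponential potential of [11] with averaging over shifted prediction windows, as in [13].

**Theorem 3:** Let $N\ge3$.

(a) For every portfolio of at most $N$ units and every $H$ with $H+1\ge\tau_{\max}:=\max_i\tau_i$,

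$$\rho_H\le\Big(1+\frac{\tau_{\max}}{H+1}\Big)\frac{\ln N+\ln\ln N}{1-1/\ln N}.$$

(b) There is one portfolio of $N$ batch units for which $\rho_H\ge\ln N$ for every finite $H$.

*Proof of (a):* For $n\ge-H$, let $W_n$ be the set of nonnegative samples in $[n,n+H]$. A *plan* for $W_n$ assigns to each unit a sum of runs $p_i^n$, supported in $[\max(n,0),n+H+\tau_i]$, such that

$$\sum_i\min(p_i^n(k),\overline P_i)\ge d(k)\quad\text{for }k\in W_n.$$

The plans form a closed convex set in a finite-dimensional space. Loads $L_i$ start at zero, and a plan adds $\Delta_i^n=\sum_kp_i^n(k)/((H+1)\overline E_i)$ to $L_i$. Put

$$\sigma=1+\frac{\tau_{\max}}{H+1},\qquad\eta=\frac{1-1/\ln N}{\sigma},\qquad\Phi(L)=\sum_ie^{\eta L_i}.$$

Process the windows in order, treating $W_n$ at sample $\max(n,0)$. Choose a plan that minimizes $\Phi$ at the updated loads $L^n$. A minimizer exists because the objective is coercive, and it is zero if $d$ vanishes on $W_n$. Dispatch

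$$P_i(k)=\min\Big(\overline P_i,\ \frac1{H+1}\sum_np_i^n(k)\Big).$$

This strategy has horizon $H$. Each sample lies in $H+1$ windows, so concavity of the minimum gives (1). By Lemma 1(c), $P_i$ is a finite sum of runs. Its energy is at most $L_i^\infty\overline E_i$, where $L^\infty$ is the final load vector.

To bound the loads, fix 1-admissible profiles serving $d$, decomposed into runs. Obtain a reference plan for $W_n$ by intersecting each run with $W_n$ and extending each nonempty piece forward to length $\tau_i$ if it is shorter.

For a run on an interval $I$, the intersections with all windows have total length $(H+1)|I|$. Since $|I|\ge\tau_i$ and $H+1\ge\tau_i$, each intersection length $1,\ldots,\tau_i-1$ occurs exactly twice. The extensions therefore have total length $\tau_i(\tau_i-1)\le\tau_i|I|$. Thus the load increments $\widetilde\Delta^n$ of the reference plans satisfy $\sum_n\widetilde\Delta_i^n\le\sigma$.

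Convexity, first-order optimality and monotonicity of $\nabla\Phi$ give, in that order,

$$\Phi(L^n)-\Phi(L^{n-1})\le\nabla\Phi(L^n)\cdot\Delta^n\le\nabla\Phi(L^n)\cdot\widetilde\Delta^n\le\nabla\Phi(L^\infty)\cdot\widetilde\Delta^n.$$

Summing yields $\Phi(L^\infty)-N\le\eta\sigma\Phi(L^\infty)$. Hence $\Phi(L^\infty)\le N\ln N$ and $L_i^\infty\le\ln(N\ln N)/\eta$.

*Proof of (b):* Use (7) with runtimes $\tau_i=G^{3i}$ for $0\le i\le N$, and with $B=G^N$. For a set $S$, take the phase of $B$ pulses with the deterministic marks

$$J_l=\max\{i:1/q_i\text{ divides }l\}.$$

Every $i$-cluster has exactly $1/q_i$ pulses. For $j\in S$ there are $\overline P_j$ clusters. Each contains at most $q_i/q_j$ marks equal to $i<j$, so by (9) its first and last pulses are less than $\tau_j$ samples apart. Any single unit $j\in S$ can therefore serve the phase.

Given $H$, concatenate such phases for a chain with $s_p=N-p+1$, $p=1,\ldots,N$. Place consecutive phases $2\tau_N+H$ samples apart. The sequence is feasible: assign phase $p$ to the unit in $S_p\setminus S_{p+1}$, where $S_{N+1}=\emptyset$.

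Define $Y_{i,p}$ and $\ell_{i,p}$ as in Theorem 2, without expectations. They depend only on $S_1,\ldots,S_p$ and satisfy (12). Serving phase $p$ requires $B\le\sum_iY_{i,p}/q_i$, so (13) holds with left side 1. Lemma 5 gives

$$\Big(1+\frac NG\Big)c\ge\sum_{s=1}^N\frac1s\ge\ln N+\frac12.$$

Since $(N/G)\ln N<\frac12$, it follows that $c\ge\ln N$. ∎

## V. EXAMPLE WITH A SINGLE CONSTRAINED UNIT

The preceding lower bounds use many different runtimes. The next example adds just one batch unit to a portfolio for which [1] gives the factor 1.

**Theorem 4:** There are portfolios of at most $N$ units, all but one of which have $\tau_i=1$, such that for every finite $H$

$$\rho_H\ge(1-o(1))\frac{\ln N}{\ln\ln N}.$$

*Proof:* Put $r=\lceil\ln N\rceil$, $Q=\lfloor\log_r(N-1)\rfloor$, $n=r^Q$ and $M=r+1$. The units are given in Table I.

| Unit | Minimum runtime | Power limit | Energy |
|---|---|---|---|
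| $0$ | $\tau=nM^n$ | $Qn$ | $Qn\tau$ |
| $m=1,\ldots,n$ | $1$ | $M^{-m}$ | $nM^m$ |

TABLE I: A portfolio with one minimum runtime constraint.

Take a chain $\{1,\ldots,n\}=S_1\supseteq\cdots\supseteq S_{Q+1}$ with $s_p=r^{Q+1-p}$. In round $p=1,\ldots,Q$, issue one *train* for each $m\in S_p$, in increasing order of $m$. The train consists of $r^pM^m$ bursts, each of height $M^{-m}$ and length $r^{Q-p}M^m\le\tau$. All bursts are more than $2\tau+H$ samples apart.

The train has energy $\overline E_m$, so unit $m$ can serve it. Unit 0 can instead serve it with energy $\tau r^p$. Assign the train to unit $m$ if $m\notin S_{p+1}$, and to unit 0 otherwise. Each unit $m\ge1$ receives at most one train, and unit 0 spends $s_{p+1}\tau r^p=n\tau$ per round. The sequence is therefore feasible.

Consider a strategy with horizon $H$ and energy factor $c$. For the train of $m$ in round $p$, let $\ell_{m,p}\overline E_m$ be the energy delivered by unit $m$ during its bursts. Put $\ell_{m,p}=0$ for $m\notin S_p$. Let $Y_{m,p}$ be the sum, over the bursts of the train, of the maximum of $P_0$ on each burst. By Lemma 1(b),

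$$\sum_{p}\sum_{m\in S_p}Y_{m,p}\le cQn. \tag{15}$$

During these bursts, the other units contribute as follows.

* Unit 0 delivers at most $r^{Q-p}M^mY_{m,p}=\overline E_mY_{m,p}/r^p$.
* Units $1,\ldots,m-1$ together deliver at most $c\overline E_m/r$, by their energy limits.
* Units $m+1,\ldots,n$ together deliver at most $\overline E_m/r$, by their power limits.

Since the train is served,

$$\ell_{m,p}\ge1-\frac{c+1}r-\frac{Y_{m,p}}{r^p}\qquad(m\in S_p).$$

The numbers $\ell_{m,p}$ satisfy the hypotheses of Lemma 5. Using $s_pr^p=rn$ and (15), we obtain $c\ge Q-Q(2c+1)/r$, that is,

$$c\ge\frac{Q(r-1)}{r+2Q}.$$

Finally, $Q=(1+o(1))\ln N/\ln\ln N$ and $Q/r\to0$. ∎

## VI. DISCUSSION

For divisible, one-directional units with surplus allowed, these results answer the question on minimum runtimes raised in [1]. The optimality of dispatch without prediction does not survive even up to a constant factor, and one constrained unit is enough to destroy it. A general strategy without prediction nevertheless exists, and its worst-case energy factor is optimal including the leading constant.

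The bounds are asymptotic and have not been optimized for small portfolios. The examples need widely separated time scales, and Corollary 1 shows that large Agility Factors are unavoidable when $\tau_i\le\mathcal K_i$. The upper bounds use divisibility and are not claimed for individual on/off appliances.

Three gaps remain. The second-order terms in Theorems 1 and 2 differ. The constant in Corollary 1(c) is only located between $\frac12$ and $2$. No matching upper bound is proved for the single constrained unit of Theorem 4.
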